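# Disclosure Detection for Arbitrary Views of Categorical Databases: A Four-Way Classification of Tight Bounds

Claude

*Autonomous unpublished manuscript*

When two linked tables of counts are released, the cell-maxima and cell-minima operators of Chowdhury et al. (1999) give tight bounds on a confidential table. This article treats any family of exactly released projections and any confidential projection, with no limit on the number of categories per attribute. A structural test assigns each such scheme to one of four types. In Type I, nested versions of the two operators give tight bounds. In no other type does either bound have a closed form, in a precise sense that covers all compositions of the operators. In Type II, each bound is given by one maximum flow. In Type III, the lower bound is still given by one maximum flow, but the upper bound is NP-hard to compute, even though the relevant released tables are decomposable. In Type IV, both bounds are NP-hard, and the possible values of a confidential cell can form any nonempty finite set of counts. The classification also determines exactly when linear programming gives tight integer bounds on all data.

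(*Confidentiality*; *Linked Tables*; *Fréchet Bounds*; *Matrix Methods*; *Network Models*; *Computational Complexity*)

## 1. Introduction

An organization that publishes several tables from one database also publishes, indirectly, information about the tables it withholds. A data snooper can consider all databases that agree with the published figures and find the smallest and largest value of each confidential cell. An audit must compute the same two numbers. Bounds that are valid but loose can make an unsafe release appear safe.

Chowdhury, Duncan, Krishnan, Roehrig, and Mukherjee (1999) solved this problem for two linked tables. If $[a_{ij}]$ and $[b_{jk}]$ are released, the tight bounds on cell $(i,k)$ of the third two-way table are

$$\sum_j\Big[a_{ij}-\sum_{p\ne k}b_{jp}\Big]^+\qquad\text{and}\qquad\sum_j\min(a_{ij},b_{jk}),\tag{1}$$

where $[x]^+=\max(x,0)$. These are the cell-minima and cell-maxima operators of their matrix comparative assignment (MCA) method. They extended (1) to two tables of higher dimension. For more tables they proposed applying the operators to one pair at a time.

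Later work advanced in two directions. On the positive side, Dobra and Fienberg (2000) gave tight formulas for any decomposable release when the confidential cell belongs to the full table. Wald and Globerson (2017) considered real-valued tables with tree-structured margins. They computed the largest mass of a product event by a compact linear program (LP), reduced it to a maximum flow for chains, and conjectured that the connection with flows extends beyond chains.

On the negative side, De Loera and Onn (2004, 2006a, 2006b) showed that cell bounds for a three-way table with all two-way margins are NP-hard, and that the possible values of a cell can form an arbitrary finite set. Atserias and Kolaitis (2021) proved that deciding whether any database has given margins is polynomial for decomposable families and NP-complete for every other fixed family.

These results do not settle the auditing problem. The auditor knows that a database exists, and a confidential cell is usually a sum of many cells of the full table. We classify the problem for every family of released views and every confidential view. Decomposability turns out to be only one of three dividing lines, and the two bounds do not become hard at the same point.

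The main contributions are the classification itself, an integer flow formula for the lower bound under every decomposable release, and an extension of (1) to exactly those schemes that admit closed forms. Several tools come from database theory. In particular, the line between Types II and III is the one that governs a related covering problem, the resilience of a query (Meliou et al. 2010, Freire et al. 2015, Makhija and Gatterbauer 2023). Other borrowed ideas are credited where they are used.

**An Example From Hospital Records.** Figure 1 lists four ways of publishing counts of patient visits, one of each type. The second and fourth are situations for which Chowdhury et al. proposed repeated use of (1).

**Figure 1. Four Release Schemes**

| Type | Released views | Confidential view | Lower bound | Upper bound |
|---|---|---|---|---|
| I | Patient-Doctor-Ward, Treatment-Doctor-Ward, Ward-Outcome | Patient-Treatment-Outcome | closed form | closed form |
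| II | Patient-Condition, Condition-Doctor, Doctor-Treatment | Patient-Treatment | one flow | one flow |
| III | Doctor-Ward-Shift, Patient-Doctor, Treatment-Ward, Outcome-Shift | Patient-Treatment-Outcome | one flow | NP-hard |
| IV | Patient-Doctor, Doctor-Treatment, Patient-Ward, Ward-Treatment | Patient-Treatment | NP-hard | NP-hard |

The classification is stated in §2 and proved in §§3–5. Linear combinations of confidential cells are treated in §6, and the methods are compared in §7.

## 2. A Structural Classification of Release Schemes

Whether a release discloses a cell depends on the data. Which method is needed to find out can be decided from the design alone.

Let $V$ be a finite set of attributes. Attribute $v$ has a finite nonempty set $D_v$ of categories, and $D_A=\prod_{v\in A}D_v$ for $A\subseteq V$. A *table* on $V$ is a function $t:D_V\to\mathbb R_{\ge0}$. Its total is $|t|$, and its additive projection on $A$ is $t_A$. A *database* is an integer table, which we also regard as a multiset of records.

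**Definition 1.** A *scheme* $(H,S)$ consists of a family $H$ of subsets of $V$ whose union is $V$, called *views*, and a nonempty *confidential view* $S\subseteq V$. A database $T$ gives the *release* $n_C=T_C$, $C\in H$. A table $t$ is *feasible* if $t_C=n_C$ for all $C\in H$. For a *target* $s\in D_S$, put

$$F=\{t_S(s): t\text{ feasible and integer}\},\qquad L=\min F,\qquad U=\max F.$$

The LP bounds $L^*\le L$ and $U^*\ge U$ are the extremes of $t_S(s)$ over all feasible tables.

If $A$ is contained in a view, we write $n_A=T_A$; this table is known from the release. In all hardness statements the scheme is fixed. The category sets, the target, and the counts (in binary) are the input. These statements hold even when $T$ itself is supplied.

Let $G$ be the graph on $V$ in which two attributes are adjacent when they share a view. Let $H_v$ be the set of views containing $v$.

**Definition 2.** A *core* of a scheme is obtained by applying the following steps, in any order, until neither applies.

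(a) Discard a view that is contained in another view.

(b) If $C$ is a view and $B$ is a component of $G-C$ with $B\cap S=\emptyset$, delete the attributes of $B$ from $V$ and from every view.

This is a form of collapsing a hierarchical model (Asmussen and Edwards 1983). A core has two properties:

- **(K1)** No view contains another.
- **(K2)** For every view $C$, every component of $G-C$ meets $S$.

**Definition 3.** A scheme is

- *decomposable* if its views are the nodes of a tree $J$, called a *join tree*, in which every $H_v$ is connected;
- *linear* if its views can be ordered so that $H_v$ is consecutive for every $v\notin S$;
- *nested* if, for all $v,w\notin S$, the sets $H_v$ and $H_w$ are disjoint or one contains the other.

A nested scheme is linear. The *type* of a scheme is read from its core:

- **Type I:** decomposable and nested.
- **Type II:** decomposable and linear, but not nested.
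- **Type III:** decomposable but not linear.
- **Type IV:** not decomposable.

Linearity and nestedness ignore the confidential attributes. They correspond to the linear queries of Meliou et al. (2010) and the hierarchical queries of Dalvi and Suciu (2007).

**Definition 4.** An *index* is a variable ranging over the categories of one attribute, or a target category $s_v$. An *expression* is built from released entries $n_C(\cdot)$ evaluated at indices, and from indicators of equality between indices of the same attribute, by finitely many steps of two kinds:

1. applying any fixed real function of finitely many arguments, constants included;
2. taking a sum, minimum, or maximum over a variable.

A *closed form* for $L$ or $U$ is one expression that gives this bound for all category sets, databases, and targets.

The formulas (1) are expressions, and so is any fixed composition of them. Expressions do not refer to an ordering of the categories.

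Our main result is the following.

**Proposition 1.** *Let $(H,S)$ be any scheme, and let its core have $m$ views.*

1. *In Type I, both $L$ and $U$ have closed forms, and $L=L^*$, $U=U^*$. In the other types neither $L$ nor $U$ has a closed form.*
2. *In Type II, each of $L$ and $U$ is given by one maximum flow, and $L=L^*$, $U=U^*$.*
3. *In Type III, $L$ is given by one maximum flow and $L=L^*$. Computing $U$ is NP-hard, and $U^*-U$ can be arbitrarily large, although $U^*\le mU$.*
4. *In Type IV, deciding whether $U>0$ and deciding whether $L=0$ are both NP-hard. Every nonempty finite set of nonnegative integers occurs as $F$. For every integer $r\ge1$, some database and target have $F=\{r\}$ and $[L^*,U^*]=[0,2r]$.*

*In Types I–III, $F$ contains every integer between $L$ and $U$.*

The existence of closed forms, the equality $U=U^*$, and the absence of gaps in $F$ together separate the four types. The type therefore does not depend on the order of the steps in Definition 2.

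**Corollary 1.** *A scheme with two confidential attributes is never of Type III. Either both bounds are given by maximum flows, or both are NP-hard.*

**Proof.** Suppose the core has a join tree with at least two nodes. If $C$ is a leaf with neighbor $C'$, the attributes of $C\setminus C'$ occur only in $C$. They form a component of $G-C'$, so one of them is in $S$. Hence there are at most two leaves, the tree is a path, and the core is linear. The flow formulas (Propositions 3 and 4 below) apply to every decomposable linear core. □

## 3. Content-Based Bounds and Feasible Tables

We collect four facts about feasible tables. The first is classical (Vorob'ev 1962; for integers see Atserias and Kolaitis 2021). The *separator* of an edge $e=CC'$ of a join tree is $\sigma(e)=C\cap C'$.

**Observation 1.** *Tables $u$ on $A$ and $u'$ on $A'$ with the same projection on $A\cap A'$ have a common extension to $A\cup A'$. Tables on the nodes of a join tree that agree on every separator have a common extension to $V$. In both cases, integer tables have an integer extension.*

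**Proof.** For real tables take $u(x_A)u'(x_{A'})/u_{A\cap A'}(x_{A\cap A'})$, with $0/0=0$. For integer tables, pair the records of $u$ with those of $u'$ within each cell of $A\cap A'$. For a tree, add one adjacent node at a time. The new view meets the union of the earlier ones exactly in its separator. □

**Observation 2.** *Passing to the core does not change the set of projections $t_S$ of feasible tables, real or integer. Every database for the core arises from a database for the original scheme. A bound has a closed form for the scheme if and only if it has one for the core.*

**Proof.** Step (a) removes redundant equations. In step (b), a feasible table clearly projects to a feasible table on $V\setminus B$. Conversely, let $u$ be feasible on $V\setminus B$. Then $u_C=T_C$, so Observation 1 gives a common extension of $u$ and $T_{B\cup C}$. Every view either misses $B$ or lies in $B\cup C$, so this extension is feasible. Its projection on $S$ is $u_S$.

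A database for the core becomes one for the original scheme if each deleted attribute is given a single category. The original released entries are then sums of released entries of the core. For any database, the released entries of the core are sums of original ones. Substitution therefore transfers closed forms in both directions. □

From now on we assume that the scheme is its own core.

Suppose it has a join tree $J$. Represent each $n_C$ by $|T|$ *tokens*, of which $n_C(z)$ carry the label $z$. For each edge $e=CC'$, choose a bijection between the tokens of $C$ and those of $C'$ that preserves labels on $\sigma(e)$. Since $J$ is a tree, these bijections divide the tokens into $|T|$ groups, each with one token from every view. Each group spells out a record, and the records form a feasible database. Every feasible database arises from such a *pairing*.

The next argument uses the swaps of Dobra (2003).

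**Observation 3.** *For a decomposable scheme, $F=\{L,L+1,\dots,U\}$.*

**Proof.** Any two pairings are connected by a sequence of transpositions, each within one cell of one separator. A transposition at $e$ cuts two records at $e$ and exchanges their halves. Let $\alpha,\alpha'\in\{0,1\}$ indicate whether the two halves on one side agree with $s$, and let $\beta,\beta'$ do the same on the other side. Then $t_S(s)$ changes by $-(\alpha-\alpha')(\beta-\beta')\in\{-1,0,1\}$. □

A *packing* of a set $\Omega\subseteq D_V$ is a table $\pi$ supported on $\Omega$ with $\pi_C\le n_C$ for all $C\in H$. The real case of the next equivalence appears, in dual form, in Wald and Globerson (2017).

**Observation 4.** *For a decomposable scheme, the largest mass that a feasible table puts on $\Omega$ equals the largest total of a packing of $\Omega$. This holds for real tables and for integer tables. Moreover, $U^*\le mU$.*

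**Proof.** The restriction of a feasible table to $\Omega$ is a packing. Conversely, for a packing $\pi$, the tables $n_C-\pi_C$ are nonnegative and agree on separators. Adding a common extension of them to $\pi$ gives a feasible table with mass at least $|\pi|$ on $\Omega$.

Now let $\Omega=\{x:x_S=s\}$, and let $\pi$ be an integer packing of total $U$. Call a released cell $(C,z)$ *saturated* if $\pi_C(z)=n_C(z)$. Every $x\in\Omega$ projects to a saturated cell, since otherwise $\pi(x)$ could be increased by 1. So the total of any real packing is at most the sum of the counts of the saturated cells. This sum is at most $m|\pi|$. □

## 4. Decomposable Releases: Operators and Networks

Throughout this section the scheme has a join tree $J$.

**Nested Operators.** Suppose the scheme is nested. A *block* is $H$ itself, a set $H_v$ with $v\notin S$, or a set consisting of one view. Blocks are subtrees of $J$, and any two are disjoint or comparable. The *children* of a block $A$ with at least two views are the maximal blocks properly contained in it. They partition $A$. Let $E(A)$ be the set of edges of $J$ that join different children, and put

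$$Y_A=\{v\notin S:H_v=A\},\qquad Z_A=\{v\notin S:H_v\supsetneq A\}.$$

Each child $A'$ has $Z_{A'}=Z_A\cup Y_A$. If $e\in E(A)$ and $v\in\sigma(e)\setminus S$, then $H_v$ meets two children and so contains $A$. Hence

$$\sigma(e)\subseteq S\cup Z_A\cup Y_A\qquad\text{for all } e\in E(A).\tag{2}$$

Below, $n_X(s,z,y)$ is the entry of $n_X$ at the restriction of $(s,z,y)$ to $X$.

**Definition 5.** Let $z\in D_{Z_A}$, and let $y$ range over $D_{Y_A}$. If $A=\{C\}$, put $L_A(z)=U_A(z)=\sum_y n_C(s,z,y)$. Otherwise, with $A'$ ranging over the children of $A$, put

$$U_A(z)=\sum_y\min_{A'}U_{A'}(z,y),$$

$$L_A(z)=\sum_y\Big[\sum_{A'}L_{A'}(z,y)-\sum_{e\in E(A)}n_{\sigma(e)}(s,z,y)\Big]^+.$$

For two linked tables this is (1). For $S=V$ it is the formula of Dobra and Fienberg (2000). For the first scheme of Figure 1, with target patient $p$, treatment $\tau$, and outcome $o$, it gives

$$U_H=\sum_w\min\Big\{n(w,o),\ \sum_d\min\{n(p,d,w),\,n(\tau,d,w)\}\Big\},$$

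$$L_H=\sum_w\Big[n(w,o)-n(w)+\sum_d\big[n(p,d,w)+n(\tau,d,w)-n(d,w)\big]^+\Big]^+,$$

where $d$ ranges over doctors and $w$ over wards.

**Proposition 2.** *For a decomposable nested scheme, $L=L^*=L_H$ and $U=U^*=U_H$.*

**Proof.** Let $V_A$ be the union of the views in a block $A$, and consider the tables on $V_A$ with projections $n_C$, $C\in A$. We show by induction that the mass agreeing with $(s,z)$ lies between $L_A(z)$ and $U_A(z)$, and that integer tables attain both values. This is immediate for a single view.

Otherwise, order the children $A_1,\dots,A_r$ so that each $A_i$, $i\ge2$, is joined to an earlier child by an edge $e_i\in E(A)$. Fix $y$. Let $k_i$ be the mass agreeing with $(s,z,y)$ on $V_{A_i}$, and let $K_i$ be the mass agreeing with it on $V_{A_1}\cup\dots\cup V_{A_i}$.

By (2), the masses counted by $K_{i-1}$ and $k_i$ lie within one separator cell, of total $d_i=n_{\sigma(e_i)}(s,z,y)$. Hence

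$$[K_{i-1}+k_i-d_i]^+\le K_i\le\min(K_{i-1},k_i).$$

When integer tables are joined at $e_i$, either end can be attained by a suitable pairing of the records in that cell. Since $k_i\le d_i$, iteration gives

$$\Big[\sum_{i=1}^r k_i-\sum_{i=2}^r d_i\Big]^+\le K_r\le\min_i k_i,$$

and both ends are attainable for any choice of integer tables for the children. Both ends are nondecreasing in each $k_i$. By induction, the summands for $y$ in Definition 5 are therefore valid bounds on $K_r$, and integer tables attain them.

Finally, $Y_A$ lies in every view of $A$. Slices of a table with different values of $y$ are thus constrained independently. Taking each slice from a table that is optimal for it attains all summands at once. □

**A Network for the Lower Bound.** We now drop the assumption of nestedness. Call a cell $z$ of a view $C$ *relevant* if it agrees with $s$ on $C\cap S$. A record $x$ has $x_S=s$ exactly when all of its $m$ projections are relevant.

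**Procedure LOWER.**

1. For each relevant cell $z$ of each view $C$, create a supply node $(C,z)$ with supply $n_C(z)$. Let $\Lambda$ be the total supply.
2. For each edge $e$ of $J$ and each $u\in D_{\sigma(e)}$, create a demand node $(e,u)$ that can receive at most $n_{\sigma(e)}(u)$.
3. For each edge $e$ incident with $C$, join $(C,z)$ to $(e,z_{\sigma(e)})$ by an arc of unlimited capacity.
4. Find the maximum amount $f$ that can be shipped, and return $\Lambda-f$.

**Proposition 3.** *For every decomposable scheme, $L=L^*=\Lambda-f$.*

**Proof.** Let $t$ be a feasible real table. For each $x\in D_V$ choose a view $\rho(x)$ at which $x$ is not relevant. If $x_S=s$, choose $\rho(x)$ arbitrarily. For every view $C\ne\rho(x)$ at which $x$ is relevant, ship $t(x)$ from $(C,x_C)$ to $(e,x_{\sigma(e)})$, where $e$ is the first edge on the path from $C$ to $\rho(x)$.

For a given $x$, different views use different edges. So $(e,u)$ receives at most $t_{\sigma(e)}(u)=n_{\sigma(e)}(u)$. The only supply left unshipped is $t(x)$ at $\rho(x)$, for each $x$ with $x_S=s$. Thus $f\ge\Lambda-t_S(s)$, and $L^*\ge\Lambda-f$.

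Conversely, take an integer shipment of value $f$. For each unit shipped from $(C,z)$ to $(e,u)$, mark a different token of $C$ labeled $z$ with the symbol $e$. Fix an edge $e=CC'$ and a cell $u$ of its separator. Each of $C$ and $C'$ has $n_{\sigma(e)}(u)$ tokens above $u$, and at most $n_{\sigma(e)}(u)$ of these tokens, counting both sides together, are marked $e$. We can therefore pair them so that no two tokens marked $e$ are partners. Do this for all $(e,u)$.

In a record of the resulting database, each of the $m-1$ edges marks at most one of the $m$ tokens. Hence every record contains an unmarked token. If the record agrees with $s$, that token is relevant. There are exactly $\Lambda-f$ unmarked relevant tokens, so $L\le\Lambda-f$. Since $L^*\le L$, the proof is complete. □

**Corollary 2.** *For a set $X$ of supply nodes, let $\partial X$ be the set of adjacent demand nodes. For every decomposable scheme,*

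$$L=\max_X\Big\{\sum_{(C,z)\in X}n_C(z)-\sum_{(e,u)\in\partial X}n_{\sigma(e)}(u)\Big\}.\tag{3}$$

**Proof.** Apply the max-flow min-cut theorem to Proposition 3. □

The inequalities in (3) are in the tradition of the tree bound of Hunter (1976). The arXiv source of Wald and Globerson (2017) also contains a passage, omitted from the printed text, that states a related supermodular formula for the real-valued bound on a tree of two-way tables.

**A Network for the Upper Bound.** Suppose the scheme is linear, with ordering $C_1,\dots,C_m$. This ordering need not follow $J$. Put $R_i=(C_i\cap C_{i+1})\setminus S$ for $0<i<m$, and $R_0=R_m=\emptyset$. We use the network that Meliou et al. (2010) associate with a linear query.

**Procedure UPPER.**

1. Create layers $0,\dots,m$, where layer $i$ has node set $D_{R_i}$. The single nodes of layers $0$ and $m$ are the source and the sink.
2. For each relevant cell $z$ of $C_i$, add an arc of capacity $n_{C_i}(z)$ from $z_{R_{i-1}}$ in layer $i-1$ to $z_{R_i}$ in layer $i$.
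3. Return the value of a maximum flow.

**Proposition 4.** *For a decomposable linear scheme, UPPER returns $U=U^*$.*

**Proof.** A path from source to sink selects one relevant cell from each view. These cells agree on $S$ because they are relevant. They agree on each $v\notin S$ because $H_v$ is consecutive. Paths therefore correspond one-to-one to the cells $x$ with $x_S=s$, and path flows correspond to packings of this set of cells. The result follows from Observation 4 and the integrality of maximum flows. □

To illustrate both procedures, take the second scheme of Figure 1 with four visits. Their Condition-Doctor cells are $c_1d_1$, $c_2d_1$, $c_3d_2$, and $c_3d_3$. Patient $p$ made one visit for each condition. Each doctor gave treatment $\tau_1$ once, and $d_1$ also gave $\tau_2$ once.

For the target $(p,\tau_1)$, two applications of the cell-maxima operator give 3, in either order, while UPPER gives 2. For the target $(p,\tau_2)$, the cells $pc_1$, $pc_2$, $c_1d_1$, $c_2d_1$, and $d_1\tau_2$ supply 5 units. Their neighbors $c_1$, $c_2$, and $d_1$ can receive only 4. By (3), the release discloses that $p$ received $\tau_2$.

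**Computational Complexity.** If the released tables have $K$ cells in all, the two networks have $O(mK)$ and $O(K)$ arcs. The full table is never formed. Decomposability and linearity can be tested in polynomial time (Tarjan and Yannakakis 1984, Booth and Lueker 1976). Finding the type and running these procedures therefore take polynomial time even when the scheme is part of the input.

## 5. The Limits of Operators and Networks

We now show that none of the structural assumptions in §4 can be weakened. Two small schemes serve as obstacles:

- the *chain*, with views $\{1,2\},\{2,3\},\{3,4\}$ and confidential view $\{1,4\}$;
- the *triangle*, with views $\{1,2\},\{1,3\},\{2,3\}$ and confidential view $\{1,2,3\}$.

**Simulating One Scheme in Another.** We say that one scheme *simulates* a second if two conditions hold. First, each database and target for the second can be converted in polynomial time into a database and target for the first, with the same $F$, $L^*$, and $U^*$. Second, a closed form for $L$ or $U$ in the first yields one for the same bound in the second. This relation is transitive.

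The following construction is a form of hypergraph embedding (see Marx 2013).

**Observation 5.** *Let $B_1,\dots,B_k$ be nonempty connected sets of vertices of $G$, not necessarily disjoint. Put $I(A)=\{i:A\cap B_i\ne\emptyset\}$. Then $(H,S)$ simulates the scheme on $\{1,\dots,k\}$ with views $I(C)$, $C\in H$, and confidential view $I(S)$. The conversion preserves the whole set of feasible confidential projections, real or integer, apart from relabeling cells and adding zero cells.*

**Proof.** Let the second scheme have category sets $D'_i$ and database $T'$. Give attribute $v$ the categories $\prod_{i:v\in B_i}D'_i$, and define

$$\iota(y)_v=(y_i:v\in B_i).\tag{4}$$

Let $T$ be the image of $T'$ under the injection $\iota$.

Suppose $t$ is feasible and $t(x)>0$. On each view, $x$ agrees with some $\iota(y)$. So adjacent attributes of $B_i$ have the same $i$th coordinate. By connectedness this coordinate is constant on $B_i$, and $x$ lies in the image of $\iota$. Thus $t$ is the image of a unique table $t'$.

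For any $A$, the value $\iota(y)_A$ determines and is determined by $y_{I(A)}$. Hence $t_A$ is $t'_{I(A)}$, relabeled and padded with zeros. It follows that $\iota$ gives a bijection between the feasible tables of the two schemes, and that it preserves integrality and the confidential projection.

To translate an expression, replace each index of $v$ by a tuple of indices, and each sum, minimum, or maximum by an iterated one. An entry of $n_C$ becomes an entry of $T'_{I(C)}$ multiplied by equality indicators for the repeated coordinates. □

We will use a simple property of join trees:

**(P)** *Let $J'$ be a subtree of $J$, and suppose the separators of all edges leaving $J'$ are contained in a view $M$. Then a component of $G-M$ that meets a view of $J'$ meets no view outside $J'$.*

Indeed, an attribute occurring both inside and outside $J'$ lies in one of these separators, and so in $M$.

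Say that $H_v$ and $H_w$ *cross* if they intersect and neither contains the other.

**Observation 6.** *Suppose a core is decomposable and $H_v$, $H_w$ cross. Then there are connected sets $B_1,\dots,B_4$ for which the maximal sets $I(C)$ are the views of the chain and $I(S)\supseteq\{1,4\}$. If $v,w\notin S$, then $I(S)=\{1,4\}$. In particular, every core of Type II or III simulates the chain.*

**Proof.** Since $H_v$ is connected, $J$ has an edge $MC$ with $M\in H_v\cap H_w$ and $C\in H_v\setminus H_w$. Let $J_1$ be the side of this edge that contains $C$. No view of $J_1$ contains $w$, because $C$ lies on the path from such a view to $M$. Thus $J_1$ is a component of $J-(H_v\cap H_w)$.

By (K1), $C\setminus M$ is nonempty. Let $B_1$ be the component of $G-M$ that contains it. By (K2), $B_1$ meets $S$. By (P), it meets only views of $J_1$.

Exchanging $v$ and $w$ gives $J_4$ and $B_4$. The components $J_1$ and $J_4$ are different, since $w$ occurs in $J_4$, and so they are disjoint. Put $B_2=\{v\}$ and $B_3=\{w\}$.

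Views in $J_1$ have $I\subseteq\{1,2\}$, views in $J_4$ have $I\subseteq\{3,4\}$, and all others have $I\subseteq\{2,3\}$. Equality holds at $C$, at its counterpart in $J_4$, and at $M$, respectively. The claims about $I(S)$ are immediate. □

**Observation 7.** *Every core of Type IV simulates the triangle.*

**Proof.** A family of views has a join tree if and only if $G$ has no chordless cycle of length at least 4 and every clique of $G$ lies in a view (Beeri et al. 1983).

Say that two sets *touch* if they intersect or are joined by an edge of $G$. We first find pairwise touching connected sets such that no view meets them all. Such a family is a bramble, in the sense arising from Seymour and Thomas (1993). If some clique lies in no view, take its single vertices. Otherwise take a chordless cycle $v_1,\dots,v_r$ with $r\ge4$, and use $\{v_1\}$, $\{v_2\}$, and $\{v_3,\dots,v_r\}$.

For each view $C$, choose a member of this family that misses $C$, and enlarge it to the component $B_C$ of $G-C$ containing it. By (K2), every $B_C$ meets $S$. No view meets all the sets $B_C$. Any two of them touch, so some view meets both.

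Choose a minimal subfamily $B_1,\dots,B_k$ such that no view meets all its members. Then $k\ge3$, and any $k-1$ members are met by a common view. By Observation 5, the core simulates the scheme $\Delta_k$ in which all $(k-1)$-way projections of a $k$-way table are released and the full table is confidential.

The triangle is $\Delta_3$, so it remains to show that $\Delta_{k+1}$ simulates $\Delta_k$. We use the standard Lawrence lifting (see Sturmfels 1996). Given $T$, put $N=|T|$, and add an attribute with two categories whose layers are $T$ and $N-T$. The feasible tables are exactly those with layers $t$ and $N-t$, where $t$ is feasible for $\Delta_k$. Place the target in the first layer.

Each new released entry has the form $N$, $n$, or $|D_i|N-n$, where $n$ is an old released entry. These are expressions, and operations over the two new categories can be written out. So closed forms transfer as well. □

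**Closed Forms.** The next proof shows that a closed form would compute the size of a maximum matching from local information. Its locality step is the standard Hanf argument for logics with aggregation (Hella et al. 2001, Libkin 2004), which we give in full.

**Proposition 5.** *In Types II, III, and IV, neither $L$ nor $U$ has a closed form.*

**Proof.** By Observations 6 and 7, it suffices to treat the chain and the triangle. Let $\Gamma$ be a bipartite graph with nonempty sides $P$ and $Q$ and no isolated vertices. Let $\nu(\Gamma)$ be the size of a maximum matching.

For the chain, take $D_1=D_4=\{0,1\}$, $D_2=P$, and $D_3=Q$. Let $n_{23}$ be the adjacency matrix, and put

$$n_{12}(1,p)=n_{34}(q,1)=1,\qquad n_{12}(0,p)=\deg p-1,\qquad n_{34}(q,0)=\deg q-1.$$

This is a release by Observation 1. Integer packings for the target $(1,1)$ are matchings, so $U=\nu(\Gamma)$. The confidential cells $(1,0)$ and $(1,1)$ sum to $|P|$, so the target $(1,0)$ has $L=|P|-\nu(\Gamma)$.

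For the triangle, use rows $P\cup\{*\}$, columns $Q\cup\{*\}$, and two layers. The first layer of $T$ has 1 in every cell $(p,*)$ and $(*,q)$. The second has the adjacency matrix on $P\times Q$ and $|P|$ in the cell $(*,*)$. All other entries are 0.

In a feasible database, the first layer restricted to $P\times Q$ is a matching. The sum of row $*$ then forces the entry $(*,*,1)$ to equal the size of this matching. Every matching occurs. So the target $(*,*,1)$ has $U=\nu(\Gamma)$, and the target $(*,*,2)$ has $L=|P|-\nu(\Gamma)$.

In either case, substitute these entries into a supposed closed form and write out the finitely many special categories. We obtain $\nu(\Gamma)$ as a *graph expression*: one built from adjacency and equality indicators by real functions and by sums, minima, and maxima over $P$ or $Q$. We show that this is impossible.

For a tuple $a$ of vertices, let $N_d(a)$ be the subgraph induced by the vertices within distance $d$ of $a$, with the sides and the tuple marked. The *$d$-type* of a vertex $c$ is the isomorphism class of $N_d(c)$. Write $\Gamma\approx_d\Gamma'$ if the two graphs have equally many vertices of each $d$-type.

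*Claim.* For every graph expression $\varphi$ there is a $d$ such that $\varphi(\Gamma,a)=\varphi(\Gamma',a')$ whenever $\Gamma\approx_d\Gamma'$ and $N_d(a)\cong N_d(a')$.

We use induction on $\varphi$. If $d$ works, so does any larger value. For indicators, $d=0$ works. For a function of several expressions, take the largest of their values of $d$.

Suppose $\varphi(a)$ aggregates $\psi(a,c)$ over $c$, and $d$ works for $\psi$. Assume $\Gamma\approx_{3d+1}\Gamma'$, and let $g$ be an isomorphism from $N_{3d+1}(a)$ to $N_{3d+1}(a')$. It maps the vertices $c$ within distance $2d+1$ of $a$ bijectively to those within distance $2d+1$ of $a'$. For these vertices it preserves $d$-types and gives $N_d(a,c)\cong N_d(a',g(c))$.

The remaining vertices can therefore be matched by a bijection $c\mapsto c'$ that also preserves $d$-types. For such $c$, the graphs $N_d(a)$ and $N_d(c)$ are disjoint and have no edge between them, and likewise in $\Gamma'$. So again $N_d(a,c)\cong N_d(a',c')$. Thus $\psi$ takes the same multiset of values over corresponding sides of the two graphs, and $3d+1$ works for $\varphi$. This proves the claim.

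Given $d$, take $h>d$. Let $\Gamma$ consist of two paths with $2h+1$ vertices each, one with both ends in $P$ and one with both ends in $Q$. Let $\Gamma'$ consist of two paths with $2h$ and $2h+2$ vertices.

Each graph has $2h+1$ vertices and two path ends on each side. The $d$-type of a vertex is determined by its side and by its distance to the nearer end, truncated at $d$. Hence $\Gamma\approx_d\Gamma'$. But $\nu(\Gamma)=2h$ and $\nu(\Gamma')=2h+1$, contradicting the claim for the empty tuple. □

**Decomposable Releases That Are Not Linear.** We use a theorem of Tucker (1972). In a bipartite graph with sides $X$ and $Y$, the set $X$ can be ordered so that the neighbors of every $y\in Y$ are consecutive if and only if there are no three vertices of $X$ such that each two are joined by a path avoiding the neighbors of the third. Encoding triangles along three such paths is the idea behind the triads of Freire et al. (2015). Here we must also make the capacities arise as the projections of an actual database.

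**Proposition 6.** *In Type III, computing $U$ is NP-hard and $U^*-U$ is unbounded.*

**Proof.** Apply Tucker's theorem to the incidence graph between the views and the attributes outside $S$. It gives views $C_1,C_2,C_3$ and three paths. Let $B_k$ be the set of attributes on the path that avoids the attributes of $C_k$. Then $B_k$ is connected in $G$, misses $S$ and $C_k$, and meets the other two of the three views.

Let $\Gamma$ be a tripartite graph with parts $P_1,P_2,P_3$ and with $q\ge1$ triangles. Give attribute $v$ the *regular* categories $\prod_{k:v\in B_k}P_k$, together with a *dummy* category $*_C$ for each view $C$. Each attribute in $S$ has one regular category; let these form the target $s$. Define $\iota$ on $P_1\times P_2\times P_3$ by (4). Put $\kappa_C=1$ for $C\in\{C_1,C_2,C_3\}$ and $\kappa_C=q$ for all other views.

Build the database as follows. For each view $C$ and each distinct cell $z$ of the form $\iota(\theta)_C$, where $\theta$ is a triangle, insert $\kappa_C$ records that equal $z$ on $C$ and equal $*_C$ on every other attribute.

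By (K1), a record inserted for another view has a dummy category somewhere on $C$. So among the cells of $C$ with only regular categories, the cells $\iota(\theta)_C$ have released count $\kappa_C$, and the others have count 0.

Suppose $x_S=s$ and $n_C(x_C)>0$ for all $C$. We show that $x=\iota(\theta)$ for a triangle $\theta$.

First suppose $x_v=*_C$ for some $v$ and $C$. On every view $C'$ containing $v$, the cell $x_{C'}$ comes from a record inserted for $C$. Hence $v\notin C$, and $x_w=*_C$ for all $w\in C'\setminus C$. The dummy value thus spreads over the component of $G-C$ containing $v$. By (K2) this component meets $S$, contradicting $x_S=s$.

So $x$ has only regular categories, and on each view it agrees with the image of a triangle. By connectedness, its $k$th coordinate has a constant value $p_k$ on $B_k$. Hence $x=\iota(p_1,p_2,p_3)$. The cell $x_{C_3}$ records exactly the pair $(p_1,p_2)$, which must therefore be an edge. The same holds for the other two pairs, so $(p_1,p_2,p_3)$ is a triangle.

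Packings of $\{x:x_S=s\}$ are therefore nonnegative weightings of the triangles of $\Gamma$. The constraints from $C_1,C_2,C_3$ say that each edge carries weight at most 1. The other constraints then hold automatically, since the total weight is at most $q$. By Observation 4, $U$ is the largest number of edge-disjoint triangles, and $U^*$ is its fractional relaxation.

Deciding whether the edges of a tripartite graph can be partitioned into triangles is NP-complete (Colbourn 1984). Hence computing $U$ is NP-hard.

For the gap, take the graph on the integers modulo 9 in which $i$ is adjacent to $i\pm1$ and $i\pm2$. Residues modulo 3 make it tripartite. Its triangles are the nine sets $\{i,i+1,i+2\}$, and two share an edge exactly when they are consecutive. At most four are edge-disjoint, while weight $1/2$ on all nine is a packing. So $2r$ disjoint copies give $U=8r$ and $U^*\ge9r$. □

**Releases That Are Not Decomposable.** De Loera and Onn (2006a) proved the following theorem. From any rational polytope $\Pi=\{y\ge0:Ay=b\}$ one can compute, in polynomial time, two-way margins for a three-way table such that erasing certain coordinates maps the feasible tables bijectively onto $\Pi$, and the feasible integer tables bijectively onto the integer points of $\Pi$.

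**Proposition 7.** *Part 4 of Proposition 1 holds for every scheme of Type IV.*

**Proof.** By Observation 7, it suffices to treat the triangle. By the theorem just stated, any coordinate of such a polytope $\Pi$ can serve as the target cell. If an integer point of $\Pi$ is known, its unique preimage is a database $T$, which can be found by linear programming. We use three polytopes. The first two follow De Loera and Onn (2006b) and Onn (2006).

To obtain $F=\{f_1,\dots,f_h\}$, use the equations $y_0=\sum_{i=1}^h f_iy_i$ and $\sum_{i=1}^h y_i=1$, with target $y_0$.

For hardness, let $a_0,\dots,a_h$ be positive integers, and use

$$a_0y_0=\sum_{i=1}^h a_iy_i,\qquad y_i+y_i'=1\quad(0\le i\le h).$$

The point $y=0$, $y'=1$ is a solution. An integer solution with $y_0=1$ exists exactly when some subset of $a_1,\dots,a_h$ sums to $a_0$, and deciding this is NP-complete (Karp 1972). The condition is equivalent to $U>0$ for the target $y_0$, and to $L=0$ for the target $y_0'$.

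Finally, use

$$y_0+ry_1-ry_2=r,\qquad y_i=2y_i',\qquad y_i+y_i''=1\quad(i=1,2).$$

Integer solutions have $y_1=y_2=0$, and so $y_0=r$. In real solutions $y_1$ and $y_2$ range freely over $[0,1]$, so $y_0$ ranges over $[0,2r]$. □

Observations 2–4 and Propositions 2–7 together prove Proposition 1.

## 6. Bounds for Linear Combinations

A snooper may be interested in a weighted sum $\sum_s\omega(s)t_S(s)$, such as the grade point average studied by Chowdhury et al. (1999). When the weights are part of the input, the tractable class is much smaller.

**Proposition 8.** *If the core has at most two views, the maximum of any weighted sum over feasible databases equals its LP maximum, and for rational weights it can be found in polynomial time. For every other scheme, computing this maximum is NP-hard, even for weights in $\{0,1\}$.*

**Proof.** With one view, $t_S$ is known. With two views, the problem splits into one transportation problem for each cell of their intersection, as in Chowdhury et al. (1999). These problems have integer optima. In Type IV, a single cell is already hard. It remains to treat a decomposable core with at least three views.

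Suppose first that some $H_v$ and $H_w$ cross, where $v,w$ may lie in $S$. By Observations 5 and 6, it suffices to prove hardness for the chain with weights depending on attributes 1 and 4.

Take a tripartite graph with parts $P_1,P_2,P_3$. For its edges of the forms $p_1p_2$, $p_2p_3$, and $p_3p_1$, insert respectively the records

$$(p_1,p_2,*,*),\qquad(*,p_2,p_3,*),\qquad(*,*,p_3,p_1).$$

Give weight 1 to the cells with $x_1=x_4\in P_1$, and weight 0 to the rest. Integer packings of the cells of weight 1 are exactly the families of edge-disjoint triangles. Hardness follows from Observation 4 and Colbourn (1984).

Now suppose that no two of the sets $H_v$ cross. Choose a view $M$ with two neighbors $C$ and $C'$ in $J$. If $C\cap M$ and $C'\cap M$ were incomparable, an attribute from each difference would give a crossing pair. We may therefore assume $C\cap M\subseteq C'$. Deleting the two edges divides $J$ into three subtrees.

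Let $B_1$ and $B_2$ be the components of $G-M$ containing $C\setminus M$ and $C'\setminus M$. Let $B_3$ be the component of $G-C'$ containing $M\setminus C'$. By (K1) and (K2), these sets exist and meet $S$. By (P), each meets only views in its own subtree.

Observation 5 now gives the scheme with views $\{1\},\{2\},\{3\}$ and confidential view $\{1,2,3\}$. Let each attribute have $q$ categories, let all released counts equal 1, and let $\omega$ indicate a given set of triples. The maximum equals $q$ exactly when these triples contain a perfect three-dimensional matching. Deciding this is NP-complete (Karp 1972). □

## 7. Comparing Operators, Networks, and LP

Operators are the simplest method, and Definition 5 makes them tight throughout Type I. Outside Type I, repeated use of (1) can still give valid bounds. By Proposition 5, however, no fixed way of combining the operators is always tight. This conclusion requires no assumption from complexity theory.

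LP is always tight for real-valued tables. For counts, its lower bound is tight on all data exactly in Types I–III, and its upper bound exactly in Types I and II. In each of these cases one maximum flow gives the same answer. Thus, whenever the structure of a release guarantees that an LP cell bound is tight for counts, a network of size polynomial in the release suffices. In Type IV, LP can report an arbitrarily wide interval for a cell whose value is fully disclosed.

The networks also help with disclosure limitation. In Types I–III, a cell has a nonzero lower bound exactly when some set $X$ in (3) has positive excess. The counts in $X$ and $\partial X$ are enough to prove the disclosure. Any suppression pattern that removes it must make at least one of those counts unrecoverable.

## 8. Conclusions

The two operators of Chowdhury et al. are the simplest case of a classification that covers every family of released views and every confidential view. Three properties of the core decide the outcome. Decomposability gives a tight lower bound by one flow. Linearity, in addition, gives a tight upper bound by one flow. Nestedness, in addition, gives closed forms. When a property fails, the corresponding method fails: the bound becomes NP-hard in the first two cases, and no closed form exists in the third.

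The results concern exact releases with no outside information, and the negative results allow the numbers of categories to grow. We have not classified rounded or partly suppressed releases, or schemes in which some attributes have a bounded number of categories. We have also not determined the largest possible ratio $U^*/U$ for a given scheme of Type III.
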